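# The Communication Cost of Distributed Reinforcement Learning in Stochastic Cooperative Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lauer and Riedmiller showed that agents who observe only the state, the common reward and their own action can learn an optimal team policy in a deterministic environment, from any sufficiently rich training sequence and without communication. They asked whether this is possible in stochastic environments. We show that it is not, and we determine how much communication is needed. Given unlimited data from uniform exploration, $m$ agents must exchange $\tilde\Theta\big(|S||A|^m/((1-\beta)^3\varepsilon^2)\big)$ bits to find an $\varepsilon$-optimal policy. Up to logarithms, this is the number of samples with which a central controller solves the problem from scratch. The lower bound holds for all interactive protocols, and it implies that such data cannot substantially shorten later online learning in the worst case. We also determine the dependence on the noise level: learning without communication survives only up to noise of roughly $|A|^{-m}$. The main tool is a two-sided reverse hypercontractive inequality.

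## 1. Introduction

In a cooperative multi-agent Markov decision process (MAMDP), several agents act simultaneously and share one reward. An *independent learner* sees the state, the reward and its own action, but not the actions of its teammates.

For deterministic environments, Lauer and Riedmiller (2000) proved that this restriction costs nothing. Their distributed Q-learning finds an optimal policy without any messages. Like ordinary Q-learning it is off-policy: the training sequence only has to contain every state-action pair infinitely often. This is the property that allows learning from logs and replay memories.

What changes in a stochastic environment? An agent then faces two sources of variation. It should maximize over the behaviour of its teammates and average over chance. Lauer and Riedmiller found no way to separate the two and left the question open. Later algorithms with optimality guarantees avoid the difficulty by prescribing how the team explores.

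Can the two influences be separated once the data have been collected? They can if all agents disclose all their actions, so the question is how much must be disclosed. One might hope that little is needed. Each agent knows its own statistics to any precision, all agents see the same outcomes, and they can search an arbitrarily long record for the most informative events.

We show that none of this helps in the worst case. Up to logarithms, the best protocol publishes the action-vectors of one data set of minimax size and discards the remaining experience. The lower bound holds for the number of bits plus the number of fresh, centrally controlled experiments.

Is the deterministic result at least stable under small noise? For fixed accuracy and discount factor, it is stable only when the noise is exponentially small in the number of agents. Above that level, the cost grows essentially in proportion to the noise.

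## 2. Related Work

The distinction between independent learners and joint action learners is due to Claus and Boutilier (1998). Kapetanakis and Kudenko (2002) and Matignon, Laurent and Le Fort-Piat (2007) proposed softer forms of optimism, without general optimality guarantees.

Guarantees in stochastic environments have been obtained through controlled exploration. Lauer and Riedmiller (2004) and Xu, Bi and Chang (2026) use prior agreements on action selection. Yongacoglu, Arslan and Yüksel (2022) and Jiang and Lu (2023a) hold policies fixed over long phases. Foerster et al. (2017) and Jiang and Lu (2023b) proposed corrections for learning from replayed or offline data. We know of no earlier tight communication bound for this problem.

The central sample complexity is $\tilde\Theta(|S||A|^m/((1-\beta)^3\varepsilon^2))$ (Azar, Munos & Kappen, 2013; Li et al., 2024). We borrow the self-loop construction of Azar et al. Salgia and Chi (2024) studied communication in federated Q-learning. There every learner sees complete transitions, and the number of bits depends only polylogarithmically on $1/\varepsilon$. Xiong and Singh (2026) reduce the number of communication rounds in cooperative learning.

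The closest technical work concerns the detection of correlations. Chakrabarti and Regev (2012) bounded from below the *arithmetic* mean of the probabilities of a large rectangle under correlations $\rho$ and $-\rho$. Our Proposition 1 bounds the *geometric* mean, in terms of entropies and in every dimension. Hadar et al. (2019) proved that detecting one correlation of size $\rho$ takes $\Omega(\rho^{-2})$ bits even with unlimited data, and Liu (2021) treated biased bits. We use the device of Hadar et al. for shifting a correlation by common randomness.

Their inequality measures information under the correlated law. Ours measures it under the independent law, which allows summing over all locations of a hidden correlation. Braverman et al. (2016) used this kind of summation for data split by samples. Proposition 2 adapts the cut-and-paste argument of Bar-Yossef et al. (2004).

## 3. Problem Description

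A cooperative MAMDP has a finite state set $S$, action-vectors $U=A^m$, transition probabilities $T(s,u,s')$, rewards $r(s,u)\in[0,1]$ and a discount factor $\beta$. A policy $\Pi=(\pi^{(1)},\dots,\pi^{(m)})$ consists of maps $\pi^{(j)}:S\to A$. Its value is $V^\Pi$, and the optimal value is $V^*$.

The environment has *noise level at most $\sigma$* if there is a rule $\delta:S\times U\to S$ with
$$T(s,u,\delta(s,u))\ge 1-\sigma\qquad\text{for all } s,u .$$
Thus $\sigma=0$ is the deterministic case, and $\sigma=1$ is no restriction. The agents know $S,A,m,\beta,\sigma$, but not $T$, $r$ or $\delta$.

**Training.** From every state, $n$ independent steps are made with uniformly random action-vectors. The states, rewards and successors $(s_t,r_t,s'_t)$ form the *public record*. Agent $j$ also knows its own actions $a_t^{(j)}$. The agents can assemble trajectories from these data without communication, by always reading the next unused step from the current state. Our lower bounds therefore also cover training along trajectories.

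**Communication.** The agents write at most $C$ bits on a common board, in any number of rounds. They may use shared and private random bits and unlimited computation. Whose turn it is depends only on public information. Finally, agent $j$ chooses $\pi^{(j)}$ using everything it knows.

A protocol is *$\varepsilon$-optimal* if
$$\mathsf E\big[V^*(s)-V^\Pi(s)\big]\le\varepsilon \tag{1}$$
for every state $s$ of every environment with noise level at most $\sigma$. Let $\mathcal C(\sigma)$ be the least $C$ for which such a protocol exists for some $n$.

**Probes.** In a stronger model, the team may also make up to $k$ *probes*, interleaved with the messages. A probe executes a pair $(s,u)$ chosen from public information, and its outcome appears on the board free of charge.

Logarithms are natural unless marked otherwise. We write
$$N=|A|^m,\quad H=\frac1{1-\beta},\quad \eta=\frac{\varepsilon}{H^2},\quad b=m\lceil\log_2|A|\rceil,\quad L=\log\frac{|S|N}{\eta}.$$
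Publishing one action-vector takes $b$ bits. Throughout we assume
$$m\ge2,\qquad N\ge9,\qquad |S|\ge2,\qquad \beta\ge\tfrac12,\qquad 0<\varepsilon\le10^{-5}H. \tag{2}$$

**Theorem**
*There are absolute constants $c_1,c_2>0$ such that the following statements hold under (2).*

*(a) If $\sigma\le\eta/(16N)$, then $\mathcal C(\sigma)=0$.*

*(b) If $\sigma\le\eta/8$, then*
$$\frac{\sigma|S|N}{4m|A|^2}-2|S|b\;\le\;\mathcal C(\sigma)\;\le\;c_2\,\frac{bL^2H}{\eta}\,\sigma|S|N .$$

*(c) If $\sigma\ge10^5\eta$, then*
$$c_1B\le\mathcal C(\sigma)\le c_2\,bL^2B,\qquad\text{where}\quad B=\frac{|S|\,|A|^m\min\{\sigma,1-\beta\}}{(1-\beta)^4\varepsilon^2}.$$
*Moreover, every $\varepsilon$-optimal protocol with $C$ bits and $k$ probes has $C+k\ge c_1B$.*

The bound in the abstract is part (c) with $\sigma=1$. Part (c) is proved in Sections 4–7, and parts (a) and (b) in Section 8.

## 4. Hiding an Optimal Action: Basic Idea

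All our hard environments have one absorbing state with reward 0. The other states are *live* and have reward 1. In a live state $s$, action $u$ *exits* to the absorbing state with probability $\ell(s,u)$ and otherwise *stays* in $s$. Hence
$$V^\Pi(s)=\frac1{1-\beta+\beta\,\ell(s,\Pi(s))}. \tag{3}$$

**Example 1**
Two agents choose $x,y\in\{0,+1,-1\}$. The exit probabilities are:

| | $x=0$ | $x=+1$ | $x=-1$ |
|---|---|---|---|
| $y=0$ | $1$ | $1$ | $1$ |
| $y=+1$ | $1$ | $p(1-\theta)$ | $p(1+\theta)$ |
| $y=-1$ | $1$ | $p(1+\theta)$ | $p(1-\theta)$ |

For $\theta>0$ the agents should choose equal signs, and for $\theta<0$ opposite signs. Row and column sums do not depend on $\theta$, so no single record says anything about it.

The steps that say most about $\theta$ are the rare exits with $xy\ne0$. The first row and column conceal them among many other exits. We will show that deciding the sign of $\theta$ takes of order $1/(p\theta^2)$ bits, and that this price must be paid separately for every copy of the table.

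For the general construction, split the team into two groups, each with at least three joint actions. This is possible by (2). Divide the joint actions of each group into as many disjoint triples as possible, and label each triple by $0,+1,-1$. A *cell* is the product of a triple of the first group and a triple of the second. Since $\lfloor i/3\rfloor\ge i/5$ for integers $i\ge3$, there are at least $N/25$ cells. Put
$$p=\tfrac12\min\{\sigma,1-\beta\},\qquad \rho=18\eta/p. \tag{4}$$
Under the assumptions of (c), $p\le1/4$ and $\rho\le3.6\cdot10^{-4}$.

In the *null environment* $\mathcal M_0$, every cell of every live state carries the table with $\theta=0$. Actions outside all cells exit surely. The environments $\mathcal M_{s,e}^{\pm}$ differ from $\mathcal M_0$ only in cell $e$ of state $s$, where $\theta=\pm\rho$. All have noise level at most $p(1+\rho)\le\sigma$.

A training step in a cell with parameter $\theta$ can be generated as follows. First draw its outcome and a hidden *type*, and then draw the pair $\xi=(x,y)$:

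| outcome | type | probability | law of $(x,y)$ |
|---|---|---|---|
| exit | 1 | $5/18$ | $y=0$; $x=0,+1,-1$ with probabilities $\frac15,\frac25,\frac25$ |
| exit | 2 | $5/18$ | the same with $x$ and $y$ exchanged |
| exit | informative | $4p/9$ | $\frac14(1-\theta xy)$ on $\{\pm1\}^2$ |
| stay | informative | $4p/9$ | $\frac14(1+\theta xy)$ on $\{\pm1\}^2$ |
| stay | plain | $4(1-2p)/9$ | uniform on $\{\pm1\}^2$ |

Summing over the types recovers Example 1.

For the analysis, let $G$ consist of the public record, all random bits of the protocol, and the cell and type of every step. For steps from the absorbing state or outside all cells, $G$ contains the whole action-vector instead. The law of $G$ is the same in all our environments. Given $G$, the pairs $\xi_t$ are independent. In $\mathcal M_0$ the two coordinates of each pair are independent as well. We write $\xi_{s,e}$ for the list of pairs at the informative steps of state $s$ and cell $e$.

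Let the agents finish by writing their policies on the board. The number of bits is then at most $C'=C+|S|b$. Let $Z$ be the final board, including probe outcomes. Given $G$, each written bit constrains only the actions of its author's group. Therefore
$$\Pr[Z=z\mid G,(\xi_t)_t]=\psi(z)\,\alpha_z\big((x_t)_t\big)\,\alpha'_z\big((y_t)_t\big). \tag{5}$$
Here $\alpha_z,\alpha'_z$ are indicator functions that do not depend on the environment, and $\psi(z)$ is the product of the probabilities of the probe outcomes in $z$.

## 5. Detecting a Correlation of Either Sign

Let $\mathsf E_\rho$ denote expectation over $x,y\in\{\pm1\}^d$ whose coordinate pairs are independent with law $\frac14(1+\rho x_ty_t)$. A *density* is a function $f\ge0$ on $\{\pm1\}^d$ with uniform mean $\mathsf Ef=1$. We put $\operatorname{Ent}f=\mathsf E[f\log f]$.

Reverse hypercontractivity bounds $\mathsf E_\rho[f(x)g(y)]$ from below with an exponent linear in $\rho$ (see Mossel et al., 2006). When the two signs are multiplied, the loss becomes quadratic.

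**Proposition 1**
*For all $d$, all densities $f,g$ and all $0\le\rho\le1/10$,*
$$\mathsf E_\rho[f(x)g(y)]\cdot\mathsf E_{-\rho}[f(x)g(y)]\;\ge\;\exp\big(-54\rho^2(\operatorname{Ent}f+\operatorname{Ent}g)\big). \tag{6}$$

**Proof:** Write $F(\rho)=\mathsf E_\rho[f(x)g(y)]$ and $\kappa=\operatorname{Ent}f+\operatorname{Ent}g$.

*1. The second derivative at zero.* We claim that
$$(\log F)''(0)\ge-38\kappa. \tag{7}$$
Let $\mu$ and $I+\Sigma$ be the mean and covariance of $x$ under $f$. Let $\nu$ and $I+\Gamma$ be those of $y$ under $g$. Expanding $\prod_t(1+\rho x_ty_t)$ gives $F(0)=1$, $F'(0)=\mu^\top\nu$ and $F''(0)=\langle\Sigma+\mu\mu^\top,\Gamma+\nu\nu^\top\rangle$, with the Frobenius inner product. Since $\Sigma,\Gamma\succeq-I$,
$$(\log F)''(0)=\langle\Sigma,\Gamma\rangle+\mu^\top\Gamma\mu+\nu^\top\Sigma\nu\ge\langle\Sigma,\Gamma\rangle-|\mu|^2-|\nu|^2. \tag{8}$$

We use the entropy inequality $\mathsf E[f\varphi]\le\operatorname{Ent}f+\log\mathsf Ee^\varphi$. With $\varphi=\mu^\top x$ and $\cosh v\le e^{v^2/2}$, it gives $|\mu|^2\le2\operatorname{Ent}f$. Likewise $|\nu|^2\le2\operatorname{Ent}g$.

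Let $R$ be symmetric with operator norm at most 1. We bound its quadratic form by the usual decoupling argument (Rudelson & Vershynin, 2013). For a uniformly random subset $J$ of the coordinates,
$$x^\top Rx-\operatorname{tr}R=4\,\mathsf E_J\big[x_J^\top R_{J,J^c}\,x_{J^c}\big].$$
The singular values $\tau_i$ of the block $R_{J,J^c}$ satisfy $\tau_i\le1$ and $\sum_i\tau_i^2\le\|R\|_F^2/2$. By $\cosh v\le e^{v^2/2}$, replacing $x_J$ and then $x_{J^c}$ by standard Gaussian vectors can only increase the exponential moment of the bilinear form. Jensen's inequality therefore gives
$$\mathsf E\,e^{(x^\top Rx-\operatorname{tr}R)/10}\le\mathsf E_J\prod_i(1-0.16\,\tau_i^2)^{-1/2}\le e^{\|R\|_F^2/20}.$$
By the entropy inequality,
$$\langle\Sigma,R\rangle=\mathsf E\big[f\cdot(x^\top Rx-\operatorname{tr}R)\big]-\mu^\top R\mu\le12\operatorname{Ent}f+\tfrac12\|R\|_F^2. \tag{9}$$
The same holds for $\Gamma$ and $g$.

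Let $\Sigma_-,\Gamma_-\succeq0$ be the negative parts of $\Sigma,\Gamma$. Both have operator norm at most 1. Taking $R=-\Sigma_-$ in (9) gives $\|\Sigma_-\|_F^2\le24\operatorname{Ent}f$, and similarly $\|\Gamma_-\|_F^2\le24\operatorname{Ent}g$. The matrices $\Sigma+\Sigma_-$ and $\Gamma+\Gamma_-$ are positive semidefinite, so their inner product is nonnegative. Thus
$$-\langle\Sigma,\Gamma\rangle\le\langle\Sigma,\Gamma_-\rangle+\langle\Sigma_-,\Gamma\rangle+\langle\Sigma_-,\Gamma_-\rangle.$$
The first two terms are at most $12\kappa$ each by (9). The third is at most $\frac12(\|\Sigma_-\|_F^2+\|\Gamma_-\|_F^2)\le12\kappa$. With (8) this proves (7).

*2. A differential inequality.* In this step and the next, let $f,g$ be nonzero functions with values in $[0,1]$, and put $h=-\log F\ge0$ on $(-1,1)$. Since $\operatorname{Ent}(f/\mathsf Ef)\le-\log\mathsf Ef$, inequality (7) gives
$$h''(0)\le38\,h(0). \tag{10}$$

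Fix $\rho\in[0,1)$. A pair with correlation $\rho+(1-\rho)\tau$ can be generated as follows. With probability $\rho$, set both coordinates to one common uniform sign. Otherwise draw a pair with correlation $\tau$. Let $\zeta$ record which pairs were set in the first way, together with their signs. Its probability $p_\zeta$ does not depend on $\tau$, and
$$F(\rho+(1-\rho)\tau)=\sum_\zeta p_\zeta F_\zeta(\tau),$$
where $F_\zeta$ is formed from the restrictions of $f$ and $g$ to the remaining coordinates.

Terms with $F_\zeta(0)=0$ vanish identically and are omitted. The numbers $w_\zeta=p_\zeta F_\zeta(0)/F(\rho)$ sum to 1. Differentiating twice gives
$$(1-\rho)^2(\log F)''(\rho)=\sum_\zeta w_\zeta(\log F_\zeta)''(0)+\operatorname{Var}_w\big[(\log F_\zeta)'(0)\big].$$
Drop the variance, apply (10) to each $F_\zeta$, and use Jensen's inequality:
$$(1-\rho)^2h''(\rho)\le38\sum_\zeta w_\zeta\log\frac1{F_\zeta(0)}\le38\log\sum_\zeta\frac{p_\zeta}{F(\rho)}\le38\,h(\rho).$$
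Replacing $y$ by $-y$ covers negative $\rho$. Hence $h''\le49h$ on $[-\frac1{10},\frac1{10}]$.

*3. Integration.* The function $\bar h(\rho)=h(\rho)+h(-\rho)$ satisfies $\bar h'(0)=0$ and $\bar h''\le49\bar h$. Consequently
$$\bar h(\rho)-\bar h(0)\cosh7\rho=\int_0^\rho\frac{\sinh7(\rho-\tau)}7\,(\bar h''-49\bar h)(\tau)\,d\tau\le0.$$
For $\rho\le1/10$ we have $\cosh7\rho\le1+27\rho^2$. So all $[0,1]$-valued $f,g$ satisfy
$$F(\rho)F(-\rho)\ge F(0)^{2+54\rho^2}. \tag{11}$$

*4. Tensor powers.* Let $f,g$ be densities again, and fix $\gamma>0$. On $\{\pm1\}^{id}$ define $f_i=e^{-i(\operatorname{Ent}f+\gamma)}f^{\otimes i}$ wherever this value is at most 1, and $f_i=0$ elsewhere. Define $g_i$ likewise. The law of large numbers under the density $f^{\otimes i}$ gives
$$\mathsf Ef_i=e^{-i(\operatorname{Ent}f+\gamma)}(1-o(1))\qquad(i\to\infty),$$
and similarly for $g_i$. Applying (11) to $f_i,g_i$ yields
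$$e^{-2i(\kappa+2\gamma)}\big(F(\rho)F(-\rho)\big)^i\ge\big(e^{-i(\kappa+2\gamma)}(1-o(1))\big)^{2+54\rho^2}.$$
Take $i$-th roots, let $i\to\infty$, and then let $\gamma\to0$. This is (6). ∎

## 6. The Cost of Coordination

We return to the environments of Section 4. The agents cannot cheaply locate the informative steps, so only a fraction of order $p$ of what they say can concern these steps.

**Proposition 2**
*In the null environment, every protocol satisfies*
$$\sum_{s,e}I(Z;\xi_{s,e}\mid G)\le600\,p\,C'.$$

**Proof:** For a fixed value of $G$, let $J_t=I(Z;\xi_t\mid\xi_{<t})$. Put $J_t=0$ if step $t$ has no pair. We regard $J_t$ as a function of $G$. Given the preceding board, a probe outcome is independent of the pairs, and a written bit carries information at most $\log2$. Hence
$$\sum_tJ_t=I\big(Z;(\xi_t)_t\big)\le C'\log2 .$$
The pairs are independent, so conditioning on further pairs can only increase the information about $\xi_t$. By the chain rule, the sum in the proposition is therefore at most $\sum_t\mathsf E[J_t\mathbf 1_{t\text{ informative}}]$. Since $864\log2<600$, it suffices to show that
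$$\mathsf E[J_t\mathbf 1_{t\text{ informative}}]\le864\,p\;\mathsf E[J_t]. \tag{12}$$

Condition on $\xi_{<t}$ and on all of $G$ except the type of step $t$. Let $K_{xy}$ be the law of $Z$ given $\xi_t=(x,y)$. It does not depend on the type of step $t$. Averaging (5) over the later pairs, whose coordinates are independent, shows that for each $z$ the number $K_{xy}(z)$ is a function of $x$ times a function of $y$.

1. *Step $t$ stays.* Both possible types give $\xi_t$ the same law, and hence give the same information. The informative type has conditional probability $p/(1-p)\le2p$.

2. *Step $t$ exits.* Let $I_1,I_2,I_*$ be the information between $Z$ and $\xi_t$ under type 1, type 2 and the informative type. Use the distance $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$, whose square is at most the relative entropy $D(P\|Q)$. If $\bar K_1$ is the law of $Z$ under type 1, then for $x=\pm1$
$$I_1\ge\tfrac15d^2(K_{00},\bar K_1)+\tfrac25d^2(K_{x0},\bar K_1)\ge\tfrac2{15}d^2(K_{x0},K_{00}).$$
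Likewise $I_2\ge\frac2{15}d^2(K_{0y},K_{00})$. The product form gives $K_{xy}(z)K_{00}(z)=K_{x0}(z)K_{0y}(z)$, so
$$d^2(K_{xy},K_{00})=d^2(K_{x0},K_{0y})\le15(I_1+I_2).$$
Let $\bar K$ be the average of the four laws $K_{xy}$ with $x,y=\pm1$. The triangle inequality and convexity of $d^2$ give $d^2(K_{xy},\bar K)\le60(I_1+I_2)$. Since $K_{xy}\le4\bar K$,
$$D(K_{xy}\|\bar K)\le\sum_z\frac{(K_{xy}(z)-\bar K(z))^2}{\bar K(z)}\le9\,d^2(K_{xy},\bar K).$$
Thus $I_*\le540(I_1+I_2)$. The three types have probabilities proportional to $\frac52,\frac52,4p$, and $4pI_*\le864p\cdot\frac52(I_1+I_2)$.

Averaging over the conditioning proves (12). ∎

**Proposition 3**
*If $\sigma\ge10^5\eta$, every $\varepsilon$-optimal protocol with $C$ bits and $k$ probes has $C+k\ge c_1B$, whatever the value of $n$.*

**Proof:** Fix a live state $s$ and a cell $e$. Let $P_0,P_+,P_-$ be the laws of $(G,Z)$ in $\mathcal M_0,\mathcal M^+_{s,e},\mathcal M^-_{s,e}$, and put
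$$\Delta_{s,e}=D(P_0\|P_+)+D(P_0\|P_-).$$

*1. Each $\Delta_{s,e}$ is large.* In $\mathcal M^\pm_{s,e}$ the optimal actions at $s$ are those of cell $e$ with $xy=\pm1$. They exit with probability $p(1-\rho)$, and every other action exits with probability at least $p$. By (3) and (4), choosing another action loses at least
$$\frac{\beta p\rho}{(1-\beta+\beta p)^2}\ge\tfrac29\,p\rho H^2=4\varepsilon.$$
By (1), an optimal action is chosen with probability at least $3/4$ in each of the two environments. Their optimal sets are disjoint, and the policy is part of $Z$. With Pinsker's inequality,
$$\tfrac12\le\|P_+-P_-\|_{TV}\le\sqrt{D(P_0\|P_+)/2}+\sqrt{D(P_0\|P_-)/2}\le\sqrt{\Delta_{s,e}}\,. \tag{13}$$

*2. Their sum is small.* Fix $G$. At the informative exits of $(s,e)$, replace $x_t$ by $-x_t$. The pairs in $\xi_{s,e}$ then have correlation $0$, $\rho$ or $-\rho$ in the three environments. All other pairs have the same law in all three, with independent coordinates.

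Average (5) over these other pairs and normalize. For every $z$ with $P_0(z\mid G)>0$, this gives densities $f_z,g_z$ such that
$$\frac{P_\pm(z\mid G)}{P_0(z\mid G)}=\frac{\psi_\pm(z)}{\psi_0(z)}\;\mathsf E_{\pm\rho}[f_z(x)g_z(y)].$$
In $\mathcal M_0$, the posterior density of $\xi_{s,e}$ given $G$ and $Z=z$ is $f_zg_z$. Hence the $P_0$-expectation of $\operatorname{Ent}f_Z+\operatorname{Ent}g_Z$ is $I(Z;\xi_{s,e}\mid G)$. Since $G$ has the same law in the three environments, Proposition 1 gives
$$\Delta_{s,e}\le54\rho^2I(Z;\xi_{s,e}\mid G)+\mathsf E_{P_0}\log\frac{\psi_0(Z)^2}{\psi_+(Z)\psi_-(Z)}.$$

Only probes in $(s,e)$ with $xy\ne0$ contribute to the last term. Given the past, each contributes in expectation
$$-p\log(1-\rho^2)-(1-p)\log\Big(1-\frac{p^2\rho^2}{(1-p)^2}\Big)\le2p\rho^2.$$
All these expectations are taken in the single environment $\mathcal M_0$. We may therefore sum over $(s,e)$ and apply Proposition 2:
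$$\sum_{s,e}\Delta_{s,e}\le32400\,p\rho^2(C'+k). \tag{14}$$

*3. Conclusion.* There are at least $|S|N/50$ pairs $(s,e)$. By (13) and (14),
$$C+|S|b+k\ge\frac{|S|N}{10^7p\rho^2}.$$
We have $b\le N$ and $10^7p\rho^2\le1/2$, so $|S|b$ is at most half of the right side. Finally, (4) gives $|S|N/(p\rho^2)=B/648$. ∎

The proof treats each group as a single party. The bound therefore remains true if the members of a group pool their records freely and only bits between the two groups are counted.

## 7. Learning from Published Actions

For the matching upper bound we use Theorem 1 of Li et al. (2024). Given known rewards in $[0,1]$, an accuracy $0<\varepsilon'\le H$ and a failure probability $\gamma$, it provides an algorithm that uses
$$O\Big(\frac{H^3}{\varepsilon'^2}\log\frac{|S|NH}{\varepsilon'\gamma}\Big)$$
independent successors of each pair $(s,u)$. With probability at least $1-\gamma$, the returned policy is $\varepsilon'$-optimal at all states. For small noise we use instead a sampled form of operator splitting value iteration (Rakhsha et al., 2022).

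**Proposition 4**
*If $\sigma\ge10^5\eta$, then $\mathcal C(\sigma)=O(bL^2B)$.*

**Proof:** We show that $n_0=O(L^2\min\{\sigma,1-\beta\}/\eta^2)$ successors of each pair suffice to compute an $\varepsilon/2$-optimal policy with probability at least $1-\eta/4$.

This implies the proposition. The agents publish the action-vectors of the first $2Nn_0$ steps from each state. By a Chernoff bound, every pair occurs $n_0$ times except with probability $|S|Ne^{-n_0/4}\le\eta/4$. The rewards are then known too, and all agents compute the same policy. The expected loss is at most $\varepsilon/2+H\eta/2\le\varepsilon$.

If $\sigma H\ge1/8$, the cited theorem gives the required $n_0$.

Suppose $\sigma H<1/8$. A majority vote over $O(L)$ successors of each pair identifies $\delta$, except with probability $\eta/8$. Define
$$(\Phi V)(s,u)=\sum_{s'}T(s,u,s')V(s')-V(\delta(s,u)).$$
In the maximum norm, $\|\Phi V\|\le2\sigma\|V\|$. Start with $V_0=0$. In phase $i$, estimate $\Phi V_i$ by a sample mean $\hat\Phi_i$ from fresh successors. Let $V_{i+1}$ and $\Pi_{i+1}$ be optimal for the deterministic process with rule $\delta$ and reward $r+\beta\hat\Phi_i$.

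While $\|V_i\|\le2H$, each sampled term is bounded by $4H$ and is nonzero with probability at most $\sigma$. By Bernstein's inequality, $O(L(\sigma/\eta^2+1/\eta))=O(L\sigma/\eta^2)$ successors per pair and phase ensure
$$\|\hat\Phi_i-\Phi V_i\|\le\varepsilon/(16H)$$
in all of $O(L)$ phases, except with probability $\eta/8$.

Put $\gamma_i=\|V_i-V^*\|$. By their Bellman equation, $V_{i+1}$ and $\Pi_{i+1}$ are also optimal for the true transitions with reward $r+\beta(\hat\Phi_i-\Phi V_{i+1})$. This change of reward alters the value of every policy by at most
$$H\|\hat\Phi_i-\Phi V_{i+1}\|\le\frac\varepsilon{16}+\frac{\gamma_i+\gamma_{i+1}}4. \tag{15}$$
So $\gamma_{i+1}$ is at most the right side of (15), which gives $\gamma_{i+1}\le\varepsilon/12+\gamma_i/3$. By induction $\gamma_i\le H$, and this justifies $\|V_i\|\le2H$.

After $O(\log(H/\varepsilon))=O(L)$ phases we have $\gamma_i,\gamma_{i+1}\le\varepsilon/4$. The loss of $\Pi_{i+1}$ is then at most twice (15), which is less than $\varepsilon/2$. ∎

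Propositions 3 and 4 prove part (c). The same algorithms work with $O(L^2B)$ probes and no training data. Thus $B$ is also the central sample complexity at noise level $\sigma$, up to logarithms.

## 8. Distributed Learning in Nearly Deterministic Environments

When $\sigma\le\eta/8$, the noise has little effect on values and a central learner may ignore it. Independent learners cannot. A good outcome may be the reliable result of a few action-vectors, or a rare accident of very many.

**Proposition 5**
*If $\sigma\le1/2$, then $\mathcal C(\sigma)\ge\sigma|S|N/(4m|A|^2)-2|S|b$.*

**Proof:** The claim is trivial if $\sigma|A|^{m-1}<1$. Otherwise let $m'$ be the least integer with $\sigma|A|^{m'-1}\ge1$, so that $2\le m'\le m$. A cell now consists of the action-vectors with prescribed actions of the last $m-m'$ agents. There are $M=|A|^{m-m'}>\sigma N/|A|^2$ cells.

We again use live states and one absorbing state. In the null environment, every action stays with probability $\sigma$. The environment $\mathcal M_{s,e}$ differs only in cell $e$ of state $s$. There an action stays surely if its first $m'$ components are equal, and otherwise it stays with probability
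$$\frac{\sigma|A|^{m'-1}-1}{|A|^{m'-1}-1}\in[0,\sigma].$$
All these environments have noise level at most $\sigma$. Given the cell and any one of the first $m'$ components, the probability of staying is still $\sigma$.

Let $G$ consist of the public record, the random bits and the cells of all steps. Its law is the same in all these environments. Given $G$, each of the first $m'$ agents has a uniformly distributed action sequence, and in the null environment these sequences are independent. Let $Z$ be the board with the policies appended. Let $I_{s,e}$ be the information, in the null environment and given $G$, between $Z$ and the action-vectors of the steps in $(s,e)$. By independence,
$$\sum_{s,e}I_{s,e}\le(C+|S|b)\log2. \tag{16}$$

As in Proposition 3, the likelihood ratio $P_{s,e}(z\mid G)/P_0(z\mid G)$ is the expectation in $\mathcal M_{s,e}$ of a product $\prod_{j\le m'}f_{z,j}$. Here $f_{z,j}$ is a density depending on the actions of agent $j$ in $(s,e)$, and $\mathsf E_{P_0}\sum_j\operatorname{Ent}f_{Z,j}=I_{s,e}$.

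We have $\prod_jf_{z,j}\ge1-\sum_j(1-f_{z,j})_+$. Since each agent's marginal is uniform, Pinsker's inequality shows that the likelihood ratio is at least $1-\sum_j\sqrt{\operatorname{Ent}f_{z,j}/2}$. By Cauchy–Schwarz,
$$\|P_{s,e}-P_0\|_{TV}\le\sqrt{m'I_{s,e}/2}.$$

In $\mathcal M_{s,e}$, an action outside $e$ loses at least $H-1/(1-\beta\sigma)\ge H/4\ge4\varepsilon$ at $s$. So $\Pi(s)\in e$ with probability at least $3/4$. In the null environment, this event has probability above $1/4$ for at most three cells per state. For every other cell the total variation distance is at least $1/2$, and hence $I_{s,e}\ge1/(2m)$.

By (16), $C+|S|b\ge(|S|-1)(M-3)/(2m)$. This implies the claim. ∎

The upper bound keeps both ideas of Lauer and Riedmiller: optimistic backups, and coordination by repeating the action of a commonly identified step. Messages serve only to check outcomes that are rare enough to be accidents.

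**Proposition 6**
*If $\sigma\le\eta/8$, then $\mathcal C(\sigma)=O(\sigma|S|N\,bL^2H/\eta)$. If $\sigma\le\eta/(16N)$, then $\mathcal C(\sigma)=0$.*

**Proof:** An *outcome* $o$ is a pair of a reward and a successor. Call $u$ a *witness* of $o$ at $s$ if $o=(r(s,u),\delta(s,u))$. Put $w(s,o)=\sum_u\Pr[o\mid s,u]$. At each state, the total contribution of non-witnesses to all these weights is at most $\sigma N$. Given the public record, the action-vectors of the steps from $s$ with outcome $o$ are independent with law $\Pr[o\mid s,u]/w(s,o)$.

Let $\hat w(s,o)$ be $N$ times the observed relative frequency of $o$ at $s$. For $n$ large enough, $|\hat w-w|\le1/8$ holds everywhere except with probability $\eta/8$. Assume this event.

Call $o$ a *candidate* if $\hat w\ge1/2$. Every outcome with a witness is a candidate. There are at most $2N$ candidates per state, and each satisfies $\frac34\hat w\le w\le\frac54\hat w$. A candidate is examined as follows.

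1. If $\hat w\ge8\sigma N/\eta$, it is accepted without communication. Each agent stores its own action from the first step from $s$ with outcome $o$. The resulting vector fails to be a witness with probability at most $\sigma N/w\le\eta/6$. In particular, a witness exists.

2. Otherwise the agents publish the action-vectors of the first $\lceil\Lambda\hat w\rceil$ such steps, where $\Lambda$ is a large constant multiple of $L$. These steps exist if $n\ge2N\Lambda$. If some vector occurs at least $\Lambda/2$ times, the agents accept the candidate and store the first such vector. Otherwise they reject it.

In case 2, a witness has expected count at least $0.7\Lambda$, and a non-witness at most $\Lambda/3$. By Chernoff and union bounds, except with probability $\eta/8$, the vectors reaching $\Lambda/2$ are exactly the witnesses for all candidates of case 2. Assume this event as well.

Put $V_0=0$ and $i_0=\lceil H\log(4/\eta)\rceil$. For $i=0,\dots,i_0$ and each state $s$, go through the candidates $(r,s')$ in decreasing order of $r+\beta V_i(s')$, with ties broken by a fixed rule. Select the first accepted candidate and let $V_{i+1}(s)$ be its value. No candidate is examined twice. The final policy consists of the vectors stored for the last selections.

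*Cost.* At each state, the rejected candidates have total weight $\sum\hat w\le\frac43\sigma N$. At most $i_0+1$ candidates are accepted in case 2, each with $\hat w<8\sigma N/\eta$. An examination costs at most $2b\Lambda\hat w$ bits. This gives the stated bound, and the protocol is stopped if it would exceed it. If $\sigma\le\eta/(16N)$, case 2 never occurs.

*Loss.* The sequence $V_i$ is exactly value iteration for the rule $\delta$. With $V=V_{i_0}$ we therefore have $0\le V\le H$ and $V\le V_{i_0+1}\le V+\eta/4$. For all $s,u$ it follows that
$$r(s,u)+\beta\sum_{s'}T(s,u,s')V(s')\le V(s)+\eta/4+\sigma H.$$
Hence $V^*\le V+H\eta/4+\sigma H^2$.

Since $V_{i_0+1}\ge V$, the path of selected outcomes from $s$ has discounted return at least $V(s)$. The vectors stored in case 1 are independent of the tests of case 2, given the public record. So the real run departs from this path within its first $i+1$ steps with probability at most $(i+1)(\sigma+\eta/6)$. In expectation this costs at most $(\sigma+\eta/6)H^2$.

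Including the two failure events, the expected loss is at most
$$H\eta/4+\sigma H^2+(\sigma+\eta/6)H^2+H\eta/4\le\eta H^2=\varepsilon.\qquad∎$$

Propositions 5 and 6 prove parts (a) and (b).

## 9. Discussion

The off-policy guarantee of distributed Q-learning has no counterpart in general stochastic environments. Our lower bound uses a finite family of environments. A communication-free rule that converged to an optimal policy in each of them under uniform exploration would satisfy (1) on the whole family for large $n$, contradicting the proof of Proposition 3. This applies to every update rule, however much memory it uses.

The bound also limits the value of decentralized offline data. One online step with privately chosen actions can be simulated by $b$ bits and one probe. In the range of part (c), a team that starts with unlimited training records and then learns online without messages therefore still needs $c_1B/(b+1)$ further steps in the worst case. Up to logarithms, a central learner with a simulator and no prior data needs no more.

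For small noise, the decisive quantity is $\sigma|A|^m$, the total weight of accidents compared with that of one action-vector. For fixed $|A|$, $\beta$ and $\varepsilon$, no communication is needed when this quantity is below a constant, and communication is unavoidable once it exceeds a constant multiple of $m^2$. Even $\sigma=|A|^{-m/2}$ requires exponentially many bits.

Three gaps remain. Part (c) is tight up to the factor $bL^2$. Part (b) determines the dependence on $\sigma$, $|S|$ and $|A|^m$ up to factors polynomial in $m$, $|A|$ and $\log|S|$, but not the dependence on $\beta$ and $\varepsilon$. In the constant-factor window $\eta/8<\sigma<10^5\eta$, we have only Proposition 5 and the bounds implied by monotonicity in $\sigma$.

These are worst-case results for data from independent uniform exploration, and they are consistent with the algorithms that control exploration. They show why such control is needed. Once the influence of the teammates and the influence of chance have been mixed in the data, separating them can cost as much as learning the problem again.
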